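# Randomized Controlled Trials in Equilibrium: Direct Effects under Peer Influence of Any Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

When the participants of a randomized controlled trial react to each other's outcomes, a single assignment can affect the whole population and feed back to the unit that received it. Guarantees for such trials usually require influence to fade with distance. This excludes strong peer effects, tipping points and large outbreaks.

We show that no decay is needed. Suppose that each unit's state is a nondecreasing function of the other states, that its treatment changes this function in an arbitrary way, and that the equilibrium is unique. For outcomes in $[0,1]$ and independent fair assignments, the Horvitz–Thompson estimator of the realized direct effect has mean squared error at most $n^{-1/2}+4/n$. The network is arbitrary and unobserved, and the sign of a treatment's effect may depend on all other assignments. The proof relabels the assignments by a bijection under which the equilibrium becomes monotone.

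No design or estimator improves on this rate, even for linear peer effects on a path. Uniformly consistent estimation becomes impossible if responses need not be monotone, if equilibria need not be unique, or if states have two coordinates. For epidemics with pairwise transmission, a separate argument gives uniform consistency whatever the treatment does to susceptibility and infectiousness.

# 1 Introduction

### Origin and Relevance

Schwarz [Sch21] studies trials on a random, unobserved network $\mathbf C$. The observed outcomes are $\boldsymbol y'=(\mathbf I+\mathbf C)\boldsymbol y$, where $\boldsymbol y$ holds the outcomes without interference. The motivating example is a vaccine trial in one connected population. The outlook of that work asks for an analysis in which influence travels any distance, as in $\boldsymbol y'=(\mathbf I-\lambda\mathbf C)^{-1}\boldsymbol y$. It also leaves open whether the error shrinks with $n$ when the network does not split into many components.

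We take up the general question behind these two. Does an ordinary randomized trial still work when everyone influences everyone else, with no limit on the strength of that influence?

### Challenge

The error of the usual estimator is controlled by the sensitivity of each outcome to the other units' assignments. If an outcome is monotone in every assignment, a classical inequality bounds its total sensitivity by $O(\sqrt n)$.

Equilibria need not have this property, even when all peer effects are positive. A treatment that makes a person listen more to one friend raises or lowers that person's outcome, depending on how the friend is doing. This in turn depends on the whole assignment.

### Key idea

For each unit, we record whether it received the arm that gives the *higher* response at the realized equilibrium. These labels are complicated functions of the assignment. Nevertheless, they are exactly independent fair coins, and the equilibrium is monotone in them. The experimenter never has to observe them.

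### Overview

Chapter 2 defines the estimand and reduces the error to sensitivities. Chapter 3 establishes the following worst-case mean squared errors.

| Model | Error | Statement |
|---|---|---|
| Monotone responses, unique equilibrium | $\Theta(n^{-1/2})$ | Theorems 2 and 9 |
| Linear, treatment does not change whom a unit listens to | at most $6/n$ | Proposition 8 |
| Non-monotone responses, several equilibria, or two coordinates per unit | at least $1/24$ | Theorem 11 |
| Pairwise transmission, arbitrary treatment effects | tends to $0$ | Theorem 12 |

# 2 Trials under Interference: Definition and Review

## 2.1 Formal Definition

We keep the notation of [Sch21]. There are $n$ **units** and an **assignment** $\boldsymbol z\in\{\pm1\}^n$, with treatment groups $Z^+$ and $Z^-$. Unless stated otherwise, $\boldsymbol z$ is uniform, which is the **i.i.d. design**. The **observed outcomes** are $\boldsymbol y'(\boldsymbol z)\in[0,1]^n$. A random network that is independent of $\boldsymbol z$ is handled by conditioning on it, so its edges may have any joint distribution.

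Let $\boldsymbol z^{i+}$ and $\boldsymbol z^{i-}$ denote $\boldsymbol z$ with entry $i$ set to $+1$ and $-1$. Put
$$\partial_i f=\tfrac12\big(f(\boldsymbol z^{i+})-f(\boldsymbol z^{i-})\big).$$

**Definition 1 (Realized direct effect).**
$$\tau_{dir}:=\frac1n\sum_{i\in[n]}\big(y_i'(\boldsymbol z^{i+})-y_i'(\boldsymbol z^{i-})\big).$$

This is the assignment-conditional average treatment effect of [SAH21]. It is the average effect of a unit's own treatment in the trial that took place, including feedback through the network. Without interference, and in the one-step model of [Sch21], it equals the usual average treatment effect.

**Remark.** Under strong influence, the i.i.d. design cannot recover the mean of $\tau_{dir}$. Take $y_i'=\theta\,\mathbf 1\{z_1=z_i=+1\}$ with $\theta\in\{0,1\}$. Then $\mathbb E[\tau_{dir}]\to\theta/2$, but half of all trials contain no information on $\theta$. This is why we estimate the realized effect.

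## 2.2 Approximating the Direct Effect

The Horvitz–Thompson estimator is $\hat\tau_{ht}:=\frac2n\langle\boldsymbol z,\boldsymbol y'\rangle$.

Let $J_i$ be the set of units $j\ne i$ such that $y_i'$ depends on $z_j$ and $y_j'$ depends on $z_i$. Put $d_i:=|J_i|\le n-1$. Identity (1) below is the standard isometry for discrete Skorokhod integrals; see [Pri08].

**Lemma 1 (Error of $\hat\tau_{ht}$).** *If each function $u_i(\boldsymbol z)$ does not depend on $z_i$, then*
$$\mathbb E\Big[\Big(\sum_i z_iu_i\Big)^2\Big]=\sum_i\mathbb E[u_i^2]+\sum_{i\ne j}\mathbb E[\partial_ju_i\,\partial_iu_j].\tag{1}$$
*For $u_i:=y_i'(\boldsymbol z^{i+})+y_i'(\boldsymbol z^{i-})$ we have $\hat\tau_{ht}-\tau_{dir}=\frac1n\sum_i z_iu_i$. This error has mean zero, and*
$$\mathbb E\big[(\hat\tau_{ht}-\tau_{dir})^2\big]\le\frac4n+\frac2{n^2}\sum_i\sum_{j\in J_i}\mathbb E|\partial_jy_i'|.\tag{2}$$

*Proof.* Fix all assignments except $z_i$ and $z_j$. Then $u_i=\alpha+z_j\partial_ju_i$ and $u_j=\beta+z_i\partial_iu_j$, with constant coefficients. Averaging $z_iu_iz_ju_j$ over $z_i,z_j$ leaves $\partial_ju_i\,\partial_iu_j$. This proves (1).

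Checking both values of $z_i$ gives
$$2z_iy_i'-\big(y_i'(\boldsymbol z^{i+})-y_i'(\boldsymbol z^{i-})\big)=z_iu_i,$$
which has mean zero. Here $0\le u_i\le2$ and $|\partial_ju_i|\le1$. A cross term in (1) vanishes unless $j\in J_i$, and it is always at most $\frac12(|\partial_ju_i|+|\partial_iu_j|)$. Since $\mathbb E|\partial_ju_i|\le2\,\mathbb E|\partial_jy_i'|$, inequality (2) follows. ∎

# 3 Equilibrium Effects

## 3.1 Literature and Overview

Sävje, Aronow and Hudgens [SAH21] prove consistency for $\mathbb E[\tau_{dir}]$ under unknown interference. They require that only $o(n^2)$ pairs of units are affected by a common assignment. With recursive influence on a connected network, typically all pairs are.

Leung [Leu22] treats linear-in-means and threshold contagion models, and obtains asymptotic normality. His conditions require influence to decay quickly relative to the growth of neighborhoods. For contagion he verifies this decay under a subcriticality condition.

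Li and Wager [LW22] assume a graphon model with local interference. Kandiros, Harshaw and Sävje [KHS26] give minimax bounds in terms of a known interference graph. Menzel [Men25] defines estimands for equilibrium models that, like ours, vary with the realized assignment. Choi [Cho17] allows strong interference, but assumes that outcomes are monotone in the assignments and bounds a different estimand.

Our result needs no decay, no condition on the graph, and no sign condition on treatment effects. In exchange, the rate is slower than in [Leu22], which we show is unavoidable. To our knowledge, consistency was not known for this class.

The tools have the following origins.

- The comparison principle is due to Tarski [Tar55], and its use in games with complementarities is standard [MR90].
- The $\sqrt n$ bound for monotone functions is classical [ODo14]. With Lemma 1, it already handles outcomes that are monotone in each assignment. We do not claim that case as new.
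- Our relabeling is the outmap of a *unique sink orientation* of the cube [SW78, SW01]. Such orientations are known to arise from stochastic games [GR05], where they are used to analyze algorithms. We prove the version we need and use it to bound statistical error.

## 3.2 Modeling Recursive Influence

**Linear model.** Let $\boldsymbol y'=\boldsymbol y+\mathbf C\boldsymbol y'$, where $\mathbf C\ge0$ has spectral radius below one and $\boldsymbol y'\in[0,1]^n$. This is the recursive model proposed in [Sch21], following [BCZ06], with $\lambda$ absorbed into $\mathbf C$. We allow both $y_i$ and the whole $i$th row of $\mathbf C$ to depend on $z_i$. The spectral radius may be arbitrarily close to one.

**Cascade model.** In round $0$ nobody is active. Unit $i$ is active in round $t$ if the set of units active in round $t-1$ belongs to a family $\mathcal F_i^{z_i}$ that is closed under taking supersets. Seeds are the units whose family contains $\varnothing$. The outcome is activity in a given round $T$, and $T=n$ gives the final state. This includes threshold contagion and percolation. The families $\mathcal F_i^+$ and $\mathcal F_i^-$ need not be related.

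Both are instances of the following model, as Appendix A verifies. Vectors are ordered coordinatewise.

**Definition 2 (Monotone equilibrium model).** There are $N\ge n$ agents, of which the first $n$ are the units. Each agent has a **state** $x_i$ in a compact set $I\subset\mathbb R$.

1. Each unit has two nondecreasing **responses** $\Phi_i^+,\Phi_i^-:I^N\to I$, and uses $\Phi_i^{z_i}$. Every other agent has a single nondecreasing response. Write $\Phi^{\boldsymbol z}:I^N\to I^N$ for the resulting map.
2. For each $\boldsymbol z$, the equation $\boldsymbol x=\Phi^{\boldsymbol z}(\boldsymbol x)$ has exactly one solution $\boldsymbol x(\boldsymbol z)$.
3. The outcomes are $y_i'=\psi_i^{z_i}(\boldsymbol x(\boldsymbol z))$, with nondecreasing $\psi_i^\pm:I^N\to[0,1]$.

**Remarks on the model.** We assume neither continuity nor contraction. The model covers games with scalar actions, nondecreasing best responses and a unique equilibrium. It does require that a unit's treatment reaches others only through that unit's state.

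Outcomes need not be monotone in the assignments, in either direction. Let $x_1=\mathbf 1\{z_1=+1\}$ and $x_2=\frac12$. Let unit 3 copy unit 1 when treated and unit 2 otherwise. For anyone who copies unit 3, the effect of treating unit 3 is $z_1/2$.

## 3.3 Error Analysis

**Theorem 2.** *In every monotone equilibrium model, the i.i.d. design gives*
$$\mathbb E\big[(\hat\tau_{ht}-\tau_{dir})^2\big]\;\le\;\frac4n+\frac1{n^2}\sum_{i\in[n]}\sqrt{d_i}\;\le\;\frac4n+\frac1{\sqrt n}.$$
*In particular, the interval $\hat\tau_{ht}\pm\sqrt{(4+\sqrt n)/(\alpha n)}$ contains $\tau_{dir}$ with probability at least $1-\alpha$.*

We prepare the proof by constructing the relabeling.

### 3.3.1 Relabeling the Assignments

**Lemma 3 (Comparison).** *If $\boldsymbol x\le\Phi^{\boldsymbol z}(\boldsymbol x)$, then $\boldsymbol x\le\boldsymbol x(\boldsymbol z)$. If $\boldsymbol x\ge\Phi^{\boldsymbol z}(\boldsymbol x)$, then $\boldsymbol x\ge\boldsymbol x(\boldsymbol z)$.*

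*Proof.* Tarski's theorem [Tar55] states that, for a nondecreasing map $F$ of a complete lattice to itself, both $\sup\{x:x\le F(x)\}$ and $\inf\{x:x\ge F(x)\}$ are fixed points. Apply it to $\Phi^{\boldsymbol z}$ on $I^N$. By uniqueness, both points equal $\boldsymbol x(\boldsymbol z)$. ∎

For $j\in[n]$, define
$$g_j(\boldsymbol z):=\begin{cases}+1&\text{if }\Phi_j^+(\boldsymbol x(\boldsymbol z))\ge\Phi_j^-(\boldsymbol x(\boldsymbol z)),\\-1&\text{otherwise,}\end{cases}\qquad o_j(\boldsymbol z):=z_j\,g_j(\boldsymbol z).$$
Thus $g_j$ is the arm with the higher response, and $o_j$ records whether unit $j$ received it. At $\boldsymbol x=\boldsymbol x(\boldsymbol z)$,
$$x_j=\max_{s=\pm}\Phi_j^s(\boldsymbol x)\ \text{ if }o_j=+1,\qquad x_j=\min_{s=\pm}\Phi_j^s(\boldsymbol x)\ \text{ if }o_j=-1.\tag{3}$$

**Lemma 4.** *The sign $g_j$ does not depend on $z_j$, and $g_j\cdot\big(\boldsymbol x(\boldsymbol z^{j+})-\boldsymbol x(\boldsymbol z^{j-})\big)\ge\boldsymbol 0$.*

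*Proof.* Write $\boldsymbol x^\pm=\boldsymbol x(\boldsymbol z^{j\pm})$ and $D=\Phi_j^+-\Phi_j^-$.

If $D(\boldsymbol x^-)\ge0$, then $\boldsymbol x^-\le\Phi^{\boldsymbol z^{j+}}(\boldsymbol x^-)$. If $D(\boldsymbol x^+)\ge0$, then $\boldsymbol x^+\ge\Phi^{\boldsymbol z^{j-}}(\boldsymbol x^+)$. In either case Lemma 3 gives $\boldsymbol x^-\le\boldsymbol x^+$. By symmetry, $D<0$ at either point gives $\boldsymbol x^+\le\boldsymbol x^-$.

If $D$ were nonnegative at one point and negative at the other, both inequalities would hold. The two points would then coincide, a contradiction. ∎

**Theorem 5 (Relabeling).** *If $\boldsymbol o(\boldsymbol z)\le\boldsymbol o(\tilde{\boldsymbol z})$, then $\boldsymbol x(\boldsymbol z)\le\boldsymbol x(\tilde{\boldsymbol z})$. Moreover, $\boldsymbol o$ is a bijection of $\{\pm1\}^n$. Under the i.i.d. design, $o_1,\dots,o_n$ are therefore independent fair signs.*

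*Proof.* Write $\boldsymbol x=\boldsymbol x(\boldsymbol z)$ and $\tilde{\boldsymbol x}=\boldsymbol x(\tilde{\boldsymbol z})$. Define a third assignment $\boldsymbol v$ by
$$v_j=\begin{cases}z_j&\text{if }o_j(\boldsymbol z)=+1,\\\tilde z_j&\text{if }o_j(\boldsymbol z)=-1.\end{cases}$$

- If $o_j(\boldsymbol z)=+1$, then $\Phi_j^{v_j}(\boldsymbol x)=x_j$. Also $o_j(\tilde{\boldsymbol z})=+1$, so (3) gives $\Phi_j^{v_j}(\tilde{\boldsymbol x})\le\tilde x_j$.
- If $o_j(\boldsymbol z)=-1$, then $\Phi_j^{v_j}(\tilde{\boldsymbol x})=\tilde x_j$, and (3) gives $\Phi_j^{v_j}(\boldsymbol x)\ge x_j$.
- For agents outside the trial, both vectors satisfy the equilibrium equation.

Hence $\boldsymbol x\le\Phi^{\boldsymbol v}(\boldsymbol x)$ and $\tilde{\boldsymbol x}\ge\Phi^{\boldsymbol v}(\tilde{\boldsymbol x})$. Lemma 3 yields $\boldsymbol x\le\boldsymbol x(\boldsymbol v)\le\tilde{\boldsymbol x}$.

Now suppose $\boldsymbol o(\boldsymbol z)=\boldsymbol o(\tilde{\boldsymbol z})$. The first claim, applied in both directions, gives $\boldsymbol x=\tilde{\boldsymbol x}$. The equilibrium determines every $g_j$, and $z_j=o_jg_j$. So $\boldsymbol z=\tilde{\boldsymbol z}$. An injective map of a finite set to itself is a bijection. ∎

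### 3.3.2 Precision

**Corollary 6.** *For every unit $i$ and every $J\subseteq[n]\setminus\{i\}$,*
$$\sum_{j\in J}\mathbb E|\partial_jy_i'|\le\frac12\,\mathbb E\Big|\sum_{j\in J}z_j\Big|\le\frac12\sqrt{|J|}.$$

*Proof.* Condition on $z_i$. This turns $i$ into an agent outside the trial, and makes $y_i'$ a nondecreasing function of the equilibrium. Take $\boldsymbol g$ and $\boldsymbol o$ from this smaller model. Then
$$\begin{aligned}
\sum_{j\in J}\mathbb E|\partial_jy_i'|
&=\sum_{j\in J}\mathbb E[g_j\,\partial_jy_i']&&\text{(Lemma 4)}\\
&=\sum_{j\in J}\mathbb E\big[g_jz_j\,(y_i'-\tfrac12)\big]&&\text{($g_j$ does not depend on $z_j$)}\\
&\le\tfrac12\,\mathbb E\Big|\sum_{j\in J}o_j\Big|&&\text{($|y_i'-\tfrac12|\le\tfrac12$)}\\
&=\tfrac12\,\mathbb E\Big|\sum_{j\in J}z_j\Big|&&\text{(Theorem 5).}
\end{aligned}$$
The last bound in the statement is Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Insert Corollary 6 with $J=J_i$ into (2). The interval follows from Chebyshev's inequality. ∎

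**Remark (The exact constant).** The first bound of Corollary 6 gives a mean squared error of at most $(1+o(1))\sqrt{2/(\pi n)}$. This is attained by $x_j=z_j$ and $y_i'=\mathbf 1\{\sum_{j\ne i}x_j>0\}$. There, every cross term in (1) is the probability that $n-2$ fair signs sum to $0$ or $1$.

**Remark (Independence matters).** In the same example, force $|Z^+|=|Z^-|$. Then $\hat\tau_{ht}=-1$ and $\tau_{dir}=0$ in every trial. So Theorem 2 does not extend to random allocation with equal groups.

The argument also covers spillover effects. For a fixed matrix $\mathbf H$, put
$$\hat\tau_H:=\frac2n\langle\boldsymbol z,\mathbf H\boldsymbol y'\rangle,\qquad\tau_H:=\frac1n\sum_{i,k}H_{i,k}\big(y_k'(\boldsymbol z^{i+})-y_k'(\boldsymbol z^{i-})\big).$$
If row $i$ averages over the presumed neighbors of $i$, then $\tau_H$ is the average effect of a treatment on those neighbors. The estimator $\hat\tau_{net}$ of [Sch21] is the case $\mathbf H=(\mathbf I+\mathbb E[\mathbf C])^{-1}$.

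**Corollary 7.** *If every row of $\mathbf H$ has $\ell^1$ norm at most $h$, then $\mathbb E[(\hat\tau_H-\tau_H)^2]\le h^2(5+\sqrt n)/n$.*

*Proof.* The error is $\frac1n\sum_i z_iu_i$ with $u_i=\sum_kH_{i,k}\big(y_k'(\boldsymbol z^{i+})+y_k'(\boldsymbol z^{i-})\big)$. Here $|u_i|\le2h$ and $|\partial_ju_i|\le h$. By Corollary 6 and $|\partial_ky_k'|\le\frac12$, we have $\sum_j\mathbb E|\partial_ju_i|\le h(1+\sqrt n)$. Bound each cross term of (1) by $\frac h2(|\partial_ju_i|+|\partial_iu_j|)$. ∎

### 3.3.3 When the Rate Is Parametric

Linear models lose nothing in rate if the treatment does not change whom a unit listens to.

**Proposition 8.** *We have $\mathbb E[(\hat\tau_{ht}-\tau_{dir})^2]\le6/n$ in each of the following models.*

*(a) The linear model in which $\mathbf C$ does not depend on $\boldsymbol z$.*

*(b) The model $y_i'=(1-\lambda_i^{z_i})c_i^{z_i}+\lambda_i^{z_i}\sum_jP_{i,j}y_j'$, where $\mathbf P$ is a fixed stochastic matrix, $\lambda_i^\pm\in[0,1)$ and $c_i^\pm\in[0,1]$.*

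*Proof.* By (2), it suffices to show $\sum_j\mathbb E|\partial_jy_i'|\le1$. In (a), $y_i'$ is affine in $\boldsymbol z$ with values in $[0,1]$, so this sum is at most $\frac12$.

In (b), $y_i'$ is the expected payoff of a random walk with transition matrix $\mathbf P$, started at $i$. On each visit to $k$, the walk stops with probability $1-\lambda_k^{z_k}$, and then receives $c_k^{z_k}$. Let $\pi_j(\boldsymbol z)$ be the probability that it stops at $j$.

Run the walks for $\boldsymbol z^{j+}$ and $\boldsymbol z^{j-}$ with the same randomness. Their payoffs agree unless one of them stops at $j$. Hence $2|\partial_jy_i'|\le\pi_j(\boldsymbol z^{j+})+\pi_j(\boldsymbol z^{j-})$, so $\mathbb E|\partial_jy_i'|\le\mathbb E[\pi_j]$. These probabilities sum to one. ∎

## 3.4 The Worst Case

In this section the experimenter may choose any design. The estimator may use $\boldsymbol z$, all outcomes, and the responses $\Phi_i^{z_i}$ that were in force. In the linear model, it therefore sees the entire realized network.

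**Theorem 9.** *For all large $n$, every design and every estimator $\hat\tau$, there is a linear model on a path with*
$$\mathbb E\big[(\hat\tau-\tau_{dir})^2\big]\ge\frac1{150\sqrt n}.$$

We use families of models of the following form. Arm $s$ gives unit $i$ a **type** $w_i^s\in\{-1,0,1\}$, unknown in advance. Responses and outcomes depend on $\boldsymbol z$ only through the realized types $w_i:=w_i^{z_i}$. Put $S:=\sum_iw_i$.

Let the $w_i^-$ be independent and uniform. Under prior $A$, set $w_i^+=w_i^-$. Under prior $B$, obtain $w_i^+$ from $w_i^-$ by the cycle $-1\to0\to1\to-1$.

**Lemma 10.** *For every design and estimator, some choice of types has mean squared error at least $\frac14\mathbb E_B[\tau_{dir}^2]$.*

*Proof.* Under both priors, the realized types are i.i.d. uniform and independent of $\boldsymbol z$. So $\hat\tau$ has the same distribution under both. Since $\tau_{dir}=0$ under $A$,
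$$\mathbb E_B[\tau_{dir}^2]\le2\,\mathbb E_B[(\hat\tau-\tau_{dir})^2]+2\,\mathbb E_A[(\hat\tau-\tau_{dir})^2].$$
Each expectation on the right is at most the worst-case error. ∎

*Proof of Theorem 9.* Fix the boundary values $x_0=0$ and $x_{n+1}=1$. For $\theta>1$, let
$$y_i'=x_i=\frac{r_ix_{i-1}+x_{i+1}}{1+r_i},\qquad r_i=\theta^{\,e_i-w_i},$$
where $e_1=-n$, $e_n=n+\frac12$, and all other $e_i$ are zero. The weights describe a walk that leaves the path almost surely, so their spectral radius is below one.

The equations say $x_{i+1}-x_i=r_i(x_i-x_{i-1})$. With $\rho_k=r_1\cdots r_k$ and $\rho_0=1$, this gives
$$x_i=\frac{\rho_0+\dots+\rho_{i-1}}{\rho_0+\dots+\rho_n}.$$
We have $\rho_k\le\theta^{-1}$ for $1\le k<n$, and $\rho_n=\theta^{1/2-S}$. So every outcome tends to $\mathbf 1\{S\ge1\}$ as $\theta\to\infty$. There are finitely many types and assignments, so we may compute $\mathbb E_B[\tau_{dir}^2]$ in this limit.

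Fix $\boldsymbol z$. Under $B$, switching a control unit changes $S$ by $-2$ if its type is $1$, and by $+1$ otherwise. Switching a treated unit changes $S$ by $+2$ if its type is $-1$, and by $-1$ otherwise. Therefore
$$n\tau_{dir}=\begin{cases}-|\{i\in Z^-:w_i=1\}|&\text{if }S=2,\\-|\{i\in Z^+:w_i=-1\}|&\text{if }S=-1.\end{cases}$$
Let $n_\pm=|Z^\pm|$, and let $S'$ be a sum of $n-2$ independent uniform types. Counting ordered pairs of distinct units gives
$$n^2\,\mathbb E_B[\tau_{dir}^2\mid\boldsymbol z]\ge\frac{n_-(n_--1)}9\Pr[S'=0]+\frac{n_+(n_+-1)}9\Pr[S'=1].$$
By the local central limit theorem, both probabilities are $(1+o(1))\sqrt{3/(4\pi n)}$. Also $n_+^2+n_-^2\ge n^2/2$. Lemma 10 thus gives the lower bound $(1+o(1))\frac1{72}\sqrt{3/(4\pi n)}$, whose constant exceeds $1/150$. Take $n$ large, and then $\theta$ large. ∎

Next we show that the three structural requirements of Definition 2 are all needed.

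**Theorem 11.** *Relax Definition 2 in any one of the following ways.*

*(a) Responses need not be nondecreasing.*

*(b) There may be several equilibria, of which the least is realized.*

*(c) Each state lies in $\mathbb R^2$, ordered coordinatewise.*

*Then, for every $n$, every design and estimator have worst-case mean squared error at least $1/24$.*

*Proof.* Suppose that all outcomes equal $\mathbf 1\{S\equiv0\bmod3\}$. Under $B$, we have $\tau_{dir}=-n_+/n$ if $S\equiv1$, and $\tau_{dir}=n_-/n$ if $S\equiv2$. Each residue has probability $\frac13$, so $\mathbb E_B[\tau_{dir}^2]\ge\frac16$. By Lemma 10, it remains to realize these outcomes in each class.

(a) Let $I=\{0,\dots,5\}$ and
$$\Phi_i(\boldsymbol x)=w_i+1+3\cdot\mathbf 1\Big\{\sum_k(x_k-1)\equiv0\bmod3\Big\}.$$
Every solution has $x_k-1\equiv w_k$ for all $k$, so there is exactly one. Take $y_i'=\mathbf 1\{x_i\ge3\}$.

(b) List the vectors in $\{-1,0,1\}^n$ whose sum is not divisible by $3$ as $\boldsymbol v^0,\dots,\boldsymbol v^{q-1}$. Let $I=\{0,\dots,q\}$. With $k=\max_lx_l$, put
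$$\Phi_i(\boldsymbol x)=k+\mathbf 1\{k<q\text{ and }w_i\ne v_i^k\}.$$
This is nondecreasing. Its fixed points are $q\boldsymbol 1$ and, if $\boldsymbol w=\boldsymbol v^k$, also $k\boldsymbol 1$. Take $y_i'=\mathbf 1\{x_i=q\}$.

(c) Let unit $i$ have the constant response $(w_i,-w_i)$. Let $\psi_i(\boldsymbol x)$ indicate that some $\boldsymbol v\in\{-1,0,1\}^n$ with sum divisible by $3$ satisfies $x_k\ge(v_k,-v_k)$ for all $k$. This is nondecreasing, and at equilibrium only $\boldsymbol v=\boldsymbol w$ can qualify. ∎

## 3.5 Epidemics: Treatments That Change Infectiousness

A vaccine can change both whether a unit is infected and whom it infects. This second channel lies outside Definition 2. Theorem 11(c) shows that a second channel can rule out consistency. It does not do so when transmission is pairwise.

Each unit $i$ has a base outcome $y_i^s\in\{0,1\}$ in arm $s$, which represents infection from outside. For $i\ne k$, an arbitrary function $C_{i,k}(z_i,z_k)\in\{0,1\}$ says whether $k$, once infected, infects $i$. We set $y_i'=1$ if a chain of transmissions leads to $i$ from a unit infected from outside.

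No signs are assumed. For example, the treatment may lower susceptibility and raise infectiousness. See [EMC18] for how the direct effect relates to susceptibility in transmission models.

**Theorem 12.** *In every such model with $n\ge2$, the i.i.d. design gives $\mathbb E[(\hat\tau_{ht}-\tau_{dir})^2]\le10/\sqrt{\ln n}$.*

The proof counts local modifications, in the spirit of Burton and Keane [BK89]. Write $\boldsymbol z^v$ for $\boldsymbol z$ with entry $v$ flipped.

- A pair $(i,s)$ is **exposed** if $y_i^s=1$, or if $C_{i,k}(s,z_k)=1$ for some infected $k\ne i$. Let $X(\boldsymbol z)$ be the set of exposed pairs.
- A unit $v$ is a **bridge** if it is infected under $\boldsymbol z$ but not under $\boldsymbol z^v$.
- A bridge $v$ **cuts off** $i\ne v$ if $i$ is infected under $\boldsymbol z$ but not under $\boldsymbol z^v$.

Unit $i$ is infected exactly when $(i,z_i)$ is exposed in the network without $i$. Removing an uninfected unit changes no infection, so flipping a bridge acts like removing it. In particular, $X(\boldsymbol z^v)\subseteq X(\boldsymbol z)$ for a bridge $v$. Put $s_v(\boldsymbol z):=|X(\boldsymbol z)|-|X(\boldsymbol z^v)|\in[0,2n]$.

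Let $L$ be the greatest length of a sequence of bridges in which each cuts off all later ones.

**Lemma 13.** $\mathbb E[L]\le2\sqrt n+4n/\sqrt{\ln n}$.

*Proof.* Suppose that under $\boldsymbol z$ the bridge $v$ cuts off the bridge $j$. Put $\tilde{\boldsymbol z}=\boldsymbol z^j$.

A simple chain to $j$ reaches $v$ first, so $v$ is still infected under $\tilde{\boldsymbol z}$. If both units are flipped, neither new arm is exposed in the network without the two, because both were bridges. So neither is infected, and the infected set is the same as under $\boldsymbol z^v$. Thus $v$ is a bridge under $\tilde{\boldsymbol z}$, and $X(\tilde{\boldsymbol z}^v)=X(\boldsymbol z^v)$. It follows that
$$s_v(\tilde{\boldsymbol z})=s_v(\boldsymbol z)-s_j(\boldsymbol z).$$

The pair $(j,z_j)$ lies in $X(\tilde{\boldsymbol z})$, since $j$ is infected under $\boldsymbol z$. It does not lie in $X(\tilde{\boldsymbol z}^v)$, since $v$ cuts off $j$. Hence $s_v(\tilde{\boldsymbol z})\ge1$, and a given $(\tilde{\boldsymbol z},v)$ arises from at most $s_v(\tilde{\boldsymbol z})$ units $j$. All assignments are equally likely, so
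$$\mathbb E\Bigg[\sum_{\substack{v,j\text{ bridges}\\v\text{ cuts off }j}}\frac1{s_v-s_j}\Bigg]\le n.\tag{4}$$

Take a longest sequence $v_1,\dots,v_L$. For $1\le d\le L/2$, the $L-d$ differences $s_{v_l}-s_{v_{l+d}}$ sum to at most $2nd$. By Cauchy–Schwarz, their reciprocals sum to at least $L^2/(8nd)$. Summing over $d$, the sum inside (4) is at least $L^2\ln(L/2)/(8n)$. Hence
$$\mathbb E\big[L^2\,\mathbf 1\{L>2\sqrt n\}\big]\le\frac{16n^2}{\ln n},$$
which implies the lemma. ∎

*Proof of Theorem 12.* Take $u_i$ as in Lemma 1, and fix all assignments except $z_i$ and $z_j$. Call an arm of $i$ or $j$ *open* if it is exposed in the network without both units.

If $j$ has no open arm, then $\partial_ju_i=0$. If it has two, then $u_j=2$ and $\partial_iu_j=0$. So $\partial_ju_i\,\partial_iu_j\ne0$ requires that $i$ and $j$ each have exactly one open arm. The product then has absolute value $\frac14$.

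In that case, give $j$ its open arm and $i$ its other arm. This has probability $\frac14$. Flipping $j$ leaves both units uninfected. Since $\partial_ju_i\ne0$, both were infected before the flip. Therefore
$$\mathbb E|\partial_ju_i\,\partial_iu_j|\le\Pr[j\text{ is a bridge that cuts off }i].$$

The bridges that cut off $i$ all lie on any simple chain to $i$. Each cuts off the later ones, since otherwise some chain to $i$ would avoid it. So there are at most $L$ of them. By (1) and Lemma 13, the mean squared error is at most
$$\frac{4+\mathbb E[L]}n\le\frac4n+\frac2{\sqrt n}+\frac4{\sqrt{\ln n}}\le\frac{10}{\sqrt{\ln n}}.\qquad∎$$

## 3.6 Outlook

**The rate for epidemics.** Theorem 12 establishes uniform consistency, but its bound is too weak for practical use. We have no matching lower bound and do not know whether a polynomial rate holds.

**Moderate feedback.** The path in Theorem 9 has extreme weights. It remains to determine how the error grows with the social multiplier when treatments can rewire a linear network.

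**Covariate balance.** Exact balance of the group sizes already breaks Theorem 2. We do not know how much balance is compatible with it.

# 4 Conclusion

An i.i.d. trial consistently estimates the realized direct effect whenever units respond monotonically to each other's scalar states and the equilibrium is unique. Neither the network, nor the strength of influence, nor the signs of the treatment effects need to be known or restricted. The worst-case root mean squared error is of order $n^{-1/4}$, and the plain Horvitz–Thompson estimator attains this optimal order.

# A Appendix for the Models of Section 3.2

**Linear model.** Take $I=[0,1]$ and $y_i'=x_i$. Let $\Phi_i^{z_i}(\boldsymbol x)$ be $y_i+\sum_jC_{i,j}x_j$, clipped to $[0,1]$. This map is nondecreasing, and the outcome vector is a fixed point. Any two fixed points satisfy $|\boldsymbol x-\tilde{\boldsymbol x}|\le\mathbf C|\boldsymbol x-\tilde{\boldsymbol x}|$ coordinatewise. Since $\mathbf C^k\to0$, they are equal.

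**Cascade model.** Take $I=\{0,\dots,T\}$, where $x_i$ counts the rounds in which $i$ is active. Put $A_t(\boldsymbol x):=\{k:x_k>T-t\}$ and
$$\Phi_i^s(\boldsymbol x):=\big|\{t\in[T]:A_{t-1}(\boldsymbol x)\in\mathcal F_i^s\}\big|,\qquad y_i':=\mathbf 1\{x_i>0\}.$$
Both functions are nondecreasing. The sets $A_t$ grow with $t$, so the counted rounds form a final segment of $[T]$. Hence $\boldsymbol x$ is a fixed point exactly when
$$A_t(\boldsymbol x)=\{i:A_{t-1}(\boldsymbol x)\in\mathcal F_i^{z_i}\}\quad\text{for all }t\in[T].$$
Since $A_0=\varnothing$, this recursion has one solution, namely the cascade.
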